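# Principal Component Analysis with Mostly Contaminated Data: The Optimal Expressed Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Caramanis and Mannor showed that a positive share of the variance of a $d$-dimensional signal can be recovered from high-dimensional data with a fraction $\lambda<1/2$ of arbitrary outliers. They regarded 50% as the limit for any algorithm. We show that in their model, and by their criterion, there is no such limit, and we bound the best possible guarantee from both sides. Let $k=\lfloor 1/(1-\lambda)\rfloor$. For one component, the optimal expressed variance is exactly $\sin^2(\pi/2k)$. For $d\ge2$ components of equal strength, it is exactly $1/k$. For $d\geq 2$ components of arbitrary strengths it is of order $1-\lambda$, with sharp constant $1$ as $\lambda\to1$ when $d$ is even. Without spherical symmetry of the signal, it can fall back to $\sin^2(\pi/2k)$. A polynomial-time algorithm, which outputs a single subspace, comes arbitrarily close to these values. The proofs include a sharp plank theorem for real subspaces of every dimension $d\ge 2$.

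**Index Terms:** Principal Component Analysis, Outliers, Breakdown Point, Minimax Bounds, Plank Theorems

## I. Introduction

Xu, Caramanis and Mannor [1] study Principal Component Analysis (PCA) when the dimension is comparable to the sample size and a fraction $\lambda$ of the points is adversarial. They judge an output subspace by its *expressed variance*, the share of the signal variance that it captures. Their algorithm, HR-PCA, has an asymptotic guarantee that is below $1$ for every $\lambda>0$ and vanishes at $\lambda=1/2$. They remark that no algorithm can have a breakdown point above 50%, because the outliers would then outnumber the authentic samples.

A majority of outliers can indeed imitate several other signals, so the true subspace cannot be identified. Expressed variance, however, does not require identification. One subspace may capture a share of *every* signal that is consistent with the data. This paper asks how large that share can be, which determines how far the guarantee of [1] can be improved.

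### The Main Result

Let $\alpha=1-\lambda$ and $k=\lfloor1/\alpha\rfloor$. The optimal guarantee is $1$ for $\lambda<1/2$, is $1/2$ for $1/2\le\lambda<2/3$, and is positive for all $\lambda<1$. From $\lambda=2/3$ on, it depends on the number $d$ of components:

- For $d=1$ it equals $\sin^2(\pi/2k)$, which is of order $\alpha^2$.
- For $d\ge2$ it is of order $\alpha$, and it equals $1/k$ if the components have equal strength.

Thus, under heavy contamination, a much larger share of a two-dimensional signal can be recovered than of a one-dimensional signal. For components of unequal strength, this gain depends on the spherical symmetry assumed in [1], where it serves only to simplify notation.

### Organization and Notation

Section II reviews earlier work. Section III gives the model, the algorithm and the theorems, which are proved in Section IV. Section V tabulates the optimal values. Two technical proofs are in the Appendix.

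We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of the singular values. The unit sphere of $\mathbb R^D$ is $\mathcal S_D$. Projections are orthogonal. For a measure $\nu$, we put $\nu(f)=\int f\,d\nu$. The expression $\pi/2k$ means $\pi/(2k)$.

## II. Relation to Past Work

<u>A Minority of Outliers</u>: Feng, Xu and Yan [2] derandomized HR-PCA with the same guarantee. For sub-Gaussian data and small $\lambda$, the algorithms of [3], [4] capture a $1-O(\lambda\log(1/\lambda))$ share of the top eigenvalue, without a low-rank assumption. Subspace recovery with adversarial outliers is studied in [5], [6], under conditions that make the subspace identifiable. Our contribution concerns $\lambda\ge1/2$, where we know of no earlier guarantee for a single $d$-dimensional output under unrestricted outliers.

<u>List Decoding</u>: The usual response to a majority of outliers is to output several candidates [7]. Raghavendra and Yau [8] and Bakshi and Kothari [9] do this for subspaces. Choosing one candidate does not solve our problem, since it may be orthogonal to the signal. We do borrow a tool from this literature: our dimension reduction adapts the SIFT filter of Diakonikolas, Kane, Kongsgaard, Li and Tian [10].

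<u>Fair PCA</u>: Tantipongpipat et al. [11] seek one subspace that serves $k$ given covariance matrices. Their rounding loses a factor $1-s/d$ with $s\approx\sqrt{2k}$, so it gives nothing for fixed $d$ and large $k$. Moreover, our data can be consistent with a continuum of covariance matrices.

<u>Plank Theorems</u>: For any $k$ real unit vectors, some unit vector has inner product at least $\sin(\pi/2k)$ in absolute value with each of them. This is the equal-width case of Fejes Tóth's zone conjecture, proved by Jiang and Polyanskii [12], with later proofs by Ortega-Moreno [13] and Zhao [14]. It supplies the geometry for $d=1$, and our Lemma 4 is Zhao's argument applied to determinants.

Over the complex numbers, Ball [15] obtained the larger value $1/\sqrt k$. Ortega-Moreno [16] reproved this by maximizing a product and applying the maximum principle; see also [17]. We follow that strategy. The new ingredients are a maximum principle for real matrices, which needs no complex structure, and a potential that serves all consistent covariance matrices at once.

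## III. The Algorithm and Its Optimality

### A. Problem Setup

We use the model of [1]. Fix $d\ge1$ and $\lambda\in(0,1)$, and let $t=\lfloor\alpha n\rfloor$.

- The authentic samples are $z_i=Ax_i+g_i\in\mathbb R^m$ for $i\le t$. The vectors $x_i\sim\mu$ and $g_i\sim\mathcal N(0,I_m)$ are all independent. The matrix $A\in\mathbb R^{m\times d}$ and the law $\mu$ are unknown.
- The law $\mu$ has a density, mean zero, covariance $I_d$ and exponentially decaying tails. It is spherically symmetric, except in Theorem 3.
- An adversary who sees everything adds $n-t$ points. The estimator receives the unordered collection $y_1,\dots,y_n$, together with $d$ and $\lambda$.

The estimator may be randomized. It outputs a projection $P$ of rank $d$, whose expressed variance is
$$\mathrm{E.V.}=\|PA\|_F^2/\|A\|_F^2 .$$

#### High Dimensional Setting and Asymptotic Scaling

We keep $d,\lambda,\mu$ fixed, let $n$ and $m=m(n)$ tend to infinity, and assume
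$$\|A\|_F^2/\tau\to\infty,\qquad \tau=\max(m/n,1).$$
This contains the regime of [1], where $m/n$ converges and $\|A\|_F$ diverges arbitrarily slowly.

A level $v$ is *attainable* if some estimator satisfies $\Pr(\mathrm{E.V.}\ge v)\to1$ for every $\mu$, every such sequence $A$, and every adversary. This is the type of guarantee in [1, Theorem 2]. Let $v_d(\lambda)$ be the supremum of the attainable levels. Let $v_d^{=}(\lambda)$ be the same supremum when $A$ is promised to have $d$ equal singular values.

### B. Key Idea and Main Algorithm

For $D\ge d$, let
$$\mathcal A_D=\{B\in\mathbb R^{D\times d}:\|B\|_F=1\},\qquad \mathcal A_D^{=}=\{B\in\mathcal A_D:B^\top B=I_d/d\}.$$
Let $\gamma_B$ be the law of the direction $Bx/\|Bx\|$ for $x\sim\mu$. Since $Bx\ne0$ almost surely, $\gamma_B$ is weakly continuous in $B\in\mathcal A_D$. It is the same for all spherically symmetric $\mu$.

Given a probability measure $\nu$ on $\mathcal S_D$, call $B$ *plausible* if $\alpha\gamma_B\le\nu$. The plausible matrices form a compact set $F(\nu)\subseteq\mathcal A_D$. Define
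$$\Gamma_d(\alpha)=\inf_{D,\,\nu}\ \max_{\operatorname{rank}P=d}\ \min_{B\in F(\nu)}\|PB\|_F^2, \tag{1}$$
where an empty minimum equals $1$. Define $\Gamma_d^{=}(\alpha)$ in the same way with $\mathcal A_D^{=}$.

The algorithm reduces the data to the constant dimension $D=\lceil3(d+1)/\alpha\rceil$ and then solves an approximate version of the max-min problem in (1). Fix a sequence $f_1,f_2,\dots$ that is uniformly dense in the continuous functions $\mathcal S_D\to[0,1]$.

> **Algorithm 1**
>
> **Input:** $y_1,\dots,y_n$, $d$, $\lambda$, and a precision $N\in\mathbb N$.
>
> 1. Set $\omega_i:=1$ for all $i$.
> 2. Let $\ell_1\ge\dots\ge\ell_D$ be the top eigenvalues of $\hat\Sigma=\frac1n\sum_i\omega_iy_iy_i^\top$, with orthonormal eigenvectors $L=(u_1,\dots,u_D)$.
> 3. If $\ell_D>9\tau D$, compute $s_i:=\sum_{j\le D}(u_j^\top y_i)^2/\ell_j$ and $s_{\max}:=\max\{s_i:\omega_i>0\}$. Set $\omega_i:=\omega_i(1-s_i/s_{\max})$ and return to line 2.
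> 4. Let $\hat\nu$ be the unweighted empirical law of the $n$ directions $L^\top y_i/\|L^\top y_i\|$. Zero vectors get a fixed arbitrary direction.
> 5. Set $b_j:=(\lfloor N\hat\nu(f_j)\rfloor+2)/N$ and
> $$\hat F:=\{B\in\mathcal A_D:\ \alpha\gamma_B(f_j)\le b_j\text{ for all }j\le N\}.$$
> If equal singular values are promised, use $\mathcal A_D^{=}$ here.
> 6. Choose a rank-$d$ projection $P$ on $\mathbb R^D$ that maximizes $\min_{B\in\hat F}\|PB\|_F^2$.
>
> **Output:** $LPL^\top$.

Each update in line 3 sets a positive weight to zero, so there are at most $n+1$ eigendecompositions. The vector $(b_j)$ takes at most $(N+1)^N$ values. Line 6 is therefore a lookup in a finite table that does not depend on $n$ or $m$. For fixed $d,\lambda,N$, the running time is polynomial.

#### Intuition

Plausible signals with different ranges occupy disjoint parts of the data, so there are at most $k$ ranges. The output must avoid being nearly orthogonal to any of them. For a single output vector, orthogonality is one linear equation, and the adversary can cut the sphere into thin slices. For two or more output vectors, expressing none of a signal requires at least two equations. The bad outputs then no longer separate the space, and they are much easier to avoid.

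**Theorem 1 (Exact Values).** Let $0<\lambda<1$ and $k=\lfloor1/(1-\lambda)\rfloor$.

(a) For every $d$, $\ \sin^2(\pi/2k)\le v_d(\lambda)\le1/k$. The two bounds coincide for $\lambda<2/3$.

(b) $v_1(\lambda)=\sin^2(\pi/2k)$.

(c) For every $d\ge2$, $\ v_d^{=}(\lambda)=1/k$.

**Theorem 2 (Arbitrary Singular Values).** For $d\ge2$,
$$1-\Big(1-\frac{2\alpha}{d}\Big)^{\lfloor d/2\rfloor}\ \le\ v_d(\lambda)\ \le\ \frac1{\lfloor1/\alpha\rfloor}. \tag{2}$$
Moreover, $v_d(\lambda)=\Gamma_d(\alpha)$ for all but countably many $\lambda$. For these $\lambda$, Algorithm 1 with sufficiently large $N$ attains any given level below $v_d(\lambda)$.

**Theorem 3 (Without Spherical Symmetry).** Drop spherical symmetry, and reveal $\mu$ to the estimator.

(a) For every $d$ and $\mu$, each level below $\sin^2(\pi/2k)$ is attainable.

(b) Suppose $1/\alpha$ is not an integer. For every $d$ and $\varepsilon>0$, there is a compactly supported $\mu$ for which no level above $\sin^2(\pi/2k)+\varepsilon$ is attainable.

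Theorem 1(c) rests on the following geometric statement.

**Theorem 4 (Real Plank Theorem).** Let $D\ge d\ge2$, let $B_1,\dots,B_J\in\mathcal A_D$, and let $p_1,\dots,p_J>0$ sum to $1$. There is $W\in\mathbb R^{D\times d}$ with $\|W\|_F=1$ and
$$\|B_j^\top W\|_*^2\ge p_j\quad\text{for all }j.$$
Consequently, some projection $P$ of rank $d$ satisfies $\|PB_j\|_F^2\ge p_j$ for all $j$.

*Remark 1.* All positive statements in Theorems 1–3 are realized by Algorithm 1. The upper bounds in Theorem 1 hold for every estimator, even if $\mu$ is known and the outliers are independent of the authentic samples.

*Remark 2.* By (2), $v_2(\lambda)\ge1-\lambda$, with equality when $1/\alpha$ is an integer. As $\alpha\to0$, the ratio $v_d/\alpha$ tends to $1$ for even $d$, and its limit points lie in $[1-1/d,\,1]$ for odd $d$.

*Remark 3.* Theorem 4 is sharp for all weights: take $B_j\in\mathcal A_D^{=}$ with mutually orthogonal ranges. It is false for $d=1$. For even $d$, its conclusion about $P$ can also be deduced from Ball's theorem by pairing columns into complex vectors. That route is unavailable for odd $d$.

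## IV. Proof of the Main Result

The proof has three steps.

1. Algorithm 1 attains every level below the geometric value (1).
2. We bound this value from below. This is the main part, and it contains the proof of Theorem 4.
3. We construct indistinguishable instances, which bound every estimator from above.

Steps 1, 2a and 2b do not use spherical symmetry, provided that $\gamma_B$ is computed from the true $\mu$.

### A. Step 1a

We use two standard facts. First, the norm of an $m\times t$ standard Gaussian matrix exceeds $\sqrt m+\sqrt t+a$ with probability at most $e^{-a^2/2}$ [18, Theorem II.13]. Taking $a=\sqrt n$, with probability tending to one,
$$\frac1n\sum_{i\le t}g_ig_i^\top\preceq9\tau I_m. \tag{3}$$

Second, the slabs $\{x:|u^\top x|\le c\}$, with $u\in\mathcal S_d$ and $c>0$, form a VC class. Their empirical masses therefore converge uniformly to their $\mu$-masses. Since $\mu$ has a density,
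$$\sup_{u\in\mathcal S_d}\mu\{|u^\top x|\le c\}\to0\quad\text{as }c\to0. \tag{4}$$

**Lemma 1.** There is a constant $C_0=C_0(d,\lambda,\mu)$ such that, with probability tending to one, the final $L$ satisfies $\|(I-LL^\top)A\|_F^2\le C_0\tau$.

*Proof.* Assume (3), and consider one update in line 3. Put $G=\operatorname{diag}(\ell_j^{-1/2})L^\top$ and
$$M=\frac1n\sum_{i\text{ authentic}}\omega_i\,Gz_iz_i^\top G^\top\ \preceq\ G\hat\Sigma G^\top=I_D .$$
If a unit vector $v$ is orthogonal to the range of $GA$, then $v^\top Mv\le9\tau/\ell_D<1/D$. That range has dimension at most $d$, so $\operatorname{tr}M\le d+1$.

Point $i$ loses weight proportional to $\omega_is_i$. These quantities sum to $nD$ over all points, and to $n\operatorname{tr}M$ over the authentic ones. So at most a fraction $(d+1)/D\le\alpha/3$ of the removed weight is authentic. The total removed weight is at most $n$. Hence, for large $n$, authentic weight at least $t/2$ survives.

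By (4), there is $c>0$ such that, with probability tending to one, every slab of half-width $c$ contains at most $t/4$ of the $x_i$. At termination, each unit vector $v$ with $L^\top v=0$ has $v^\top\hat\Sigma v\le9\tau D$. The triangle inequality and (3) give
$$\frac{c^2t}{4n}\|A^\top v\|^2\le\frac1n\sum_{i\text{ authentic}}\omega_i(v^\top Ax_i)^2\le\big(3\sqrt{\tau D}+3\sqrt\tau\big)^2 .$$
This bounds the operator norm of $(I-LL^\top)A$, which has rank at most $d$. ∎

### B. Step 1b

The next lemma is proved in the Appendix.

**Lemma 2.** There is a random $B\in\mathcal A_D$ with $B^\top B=A^\top A/\|A\|_F^2$ such that $B-L^\top A/\|A\|_F\to0$ in probability, and $\Pr(B\in\hat F)\to1$ for each fixed $N$.

**Proposition 1.** For every $\varepsilon>0$ and all sufficiently large $N$, Algorithm 1 attains the level $\Gamma_d(\alpha)-\varepsilon$. With equal singular values promised, it attains $\Gamma^{=}_d(\alpha)-\varepsilon$.

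*Proof.* Let $F^N(\nu)$ be the set of $B\in\mathcal A_D$ with $\alpha\gamma_B(f_j)\le\nu(f_j)+2/N$ for all $j\le N$. We claim that, for all large $N$ and every $\nu$,
$$\max_P\min_{B\in F^N(\nu)}\|PB\|_F^2\ge\Gamma_d(\alpha)-\varepsilon/2 .$$

Otherwise, there are counterexamples $\nu_N$ for infinitely many $N$. Along a subsequence they converge weakly to some $\nu$. Let $P$ be optimal for $F(\nu)$. Choose $B_N\in F^N(\nu_N)$ with $\|PB_N\|_F^2<\Gamma_d(\alpha)-\varepsilon/2$, and pass to a limit $B_\infty$. Then $\alpha\gamma_{B_\infty}(f_j)\le\nu(f_j)$ for every $j$, so $B_\infty\in F(\nu)$. This contradicts the choice of $P$ and proves the claim.

Now $\hat F\subseteq F^N(\hat\nu)$. With probability tending to one, the projection $P$ of line 6 and the matrix $B$ of Lemma 2 therefore satisfy $\|PB\|_F^2\ge\Gamma_d(\alpha)-\varepsilon/2$. Finally,
$$\mathrm{E.V.}=\|PL^\top A\|_F^2/\|A\|_F^2=\|PB\|_F^2+o(1)$$
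in probability. The proof for $\mathcal A_D^{=}$ is identical. ∎

### C. Step 2a

**Lemma 3.** The matrices in $F(\nu)$ have at most $k$ distinct ranges.

*Proof.* Since $\mu$ has a density, $\gamma_B$ gives mass $1$ to a subspace that contains the range of $B$, and mass $0$ to every other subspace. Matrices with distinct ranges therefore have mutually singular laws $\gamma_B$. If $J$ such matrices are plausible, then $J\alpha\le1$. ∎

### D. Step 2b

We use the following classical fact [17, Lemma 2.1]. If a nonzero real trigonometric polynomial has degree at most $k$, each of its zeros is at distance at least $\pi/2k$ from each point of maximum modulus.

**Lemma 4.** Let $V_1,\dots,V_k\subseteq\mathbb R^D$ be subspaces of dimension $d$. Some projection $P$ of rank $d$ satisfies $\|Pv\|\ge\sin(\pi/2k)\|v\|$ for all $v\in V_1\cup\dots\cup V_k$.

*Proof.* Let the columns of $U_i$ be an orthonormal basis of $V_i$. Maximize $|\prod_i\det(U_i^\top W)|$ over $D\times d$ matrices $W$ with orthonormal columns. The maximum is positive, as one sees by orthonormalizing a generic matrix.

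Fix $i$, and let $\sin\theta$, with $0<\theta\le\pi/2$, be the least singular value of $U_i^\top W$. It suffices to prove $\theta\ge\pi/2k$ and take $P=WW^\top$. We may assume $\theta<\pi/2$.

After an orthogonal change of the columns of $W$, their projections on $V_i$ are pairwise orthogonal, and the first column is $u\sin\theta+u'\cos\theta$ with unit vectors $u\in V_i$ and $u'\perp V_i$. The other columns are orthogonal to $u$ and to the first column, hence also to $u'$.

Replacing $\theta$ by a variable $\phi$ therefore keeps the columns orthonormal. The product of determinants becomes a trigonometric polynomial in $\phi$ of degree at most $k$. It vanishes at $0$ and has maximum modulus at $\theta$, so $\theta\ge\pi/2k$. ∎

Enlarge the ranges in Lemma 3 to dimension $d$, and apply Lemma 4 to each column of a plausible $B$. This gives
$$\Gamma_d(\alpha)\ge\sin^2(\pi/2k). \tag{5}$$

### E. Step 2c

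We now prove the maximum principle. Fix $2\le r\le d$. For $B\in\mathcal A_D$ and $W\in\mathbb R^{D\times r}$, put
$$q_B(W)=\|B^\top W\|_*^2 .$$

Our substitute for a random complex phase is the $r\times r$ matrix
$$Z=\xi I_r+K,\qquad K^\top=-K,$$
where $(\xi,(K_{ab})_{a<b})$ is uniform on the sphere of radius $\sqrt{1+\binom r2}$. These coordinates are bounded, centered and uncorrelated, with variance one. Hence $\mathbb EK^2=-(r-1)I_r$ and
$$\mathbb E[Z_{ab}Z_{ce}]=\delta_{ab}\delta_{ce}+\delta_{ac}\delta_{be}-\delta_{ae}\delta_{bc}. \tag{6}$$
In particular, for all $W,C\in\mathbb R^{D\times r}$,
$$\mathbb E\|W+\epsilon CZ\|_F^2=\|W\|_F^2+r\epsilon^2\|C\|_F^2. \tag{7}$$

Call $\psi:\mathbb R^{D\times r}\to[-\infty,\infty)$ *admissible* if it is upper semicontinuous, is bounded above by a multiple of $1+\|W\|_F$, and satisfies
$$\mathbb E\,\psi(W+\epsilon CZ)\ge\psi(W)-o(\epsilon^2)\qquad(\epsilon\to0)$$
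for every $C$ and every $W$ at which it is finite. Constants are admissible, and so are positive combinations of admissible functions.

**Lemma 5.** Let $B\in\mathcal A_D$.

(a) The function $\log q_B$ is admissible.

(b) If $q_B(W)>0$, there is $C\ne0$ with
$$\mathbb E\,q_B(W+\epsilon CZ)\ge q_B(W)+\frac{r^2}{d}\epsilon^2\|C\|_F^2-o(\epsilon^2).$$

*Proof.* Semicontinuity and the growth bound are clear. Fix $W$ with $s=\|B^\top W\|_*>0$. Multiplying $B$ on the right by an orthogonal matrix does not change $q_B$. By polar decomposition, we may thus assume
$$B^\top W=\begin{pmatrix}S\\0\end{pmatrix},\qquad S\in\mathbb R^{r\times r},\quad S\succeq0,\quad\operatorname{tr}S=s.$$
Let $B_0$ consist of the first $r$ columns of $B$. Put $M=B_0^\top C$, $\Delta=MZ$ and $s_\epsilon=\|B^\top(W+\epsilon CZ)\|_*$.

For every skew-symmetric $\Omega$, the matrix $e^{-\epsilon\Omega}$ is orthogonal and $\operatorname{tr}(\Omega S)=0$. Therefore
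$$s_\epsilon\ge\operatorname{tr}\big(e^{-\epsilon\Omega}(S+\epsilon\Delta)\big)=s+\epsilon\operatorname{tr}\Delta+\epsilon^2\Big[\tfrac12\operatorname{tr}(\Omega^2S)-\operatorname{tr}(\Omega\Delta)\Big]+O(\epsilon^3). \tag{8}$$
We will choose $\Omega$ linear in $Z$, so the remainder is uniform in $Z$.

(a) Take $\Omega=(\Delta-\Delta^\top)/s$, and let $a=\|\Delta\|_F^2-\operatorname{tr}(\Delta^2)$. Then $-\operatorname{tr}(\Omega\Delta)=a/s$. The nonzero singular values of a skew-symmetric matrix occur in pairs, so $\|\Omega\|^2\le\frac12\|\Omega\|_F^2=a/s^2$. The bracket in (8) is thus at least $a/(2s)$, and
$$\log s_\epsilon^2\ge\log s^2+\frac{2\epsilon}s\operatorname{tr}\Delta+\frac{\epsilon^2}{s^2}\big[a-(\operatorname{tr}\Delta)^2\big]-O(\epsilon^3).$$
By (6), $\mathbb E\|\Delta\|_F^2=r\|M\|_F^2$, and
$$\begin{aligned}\mathbb E(\operatorname{tr}\Delta)^2&=(\operatorname{tr}M)^2+\|M\|_F^2-\operatorname{tr}(M^2),\\ \mathbb E\operatorname{tr}(\Delta^2)&=\operatorname{tr}(M^2)+\|M\|_F^2-(\operatorname{tr}M)^2 .\end{aligned}$$
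Consequently,
$$\mathbb E\big[a-(\operatorname{tr}\Delta)^2\big]=(r-2)\|M\|_F^2\ge0 .$$
This is where two columns are needed. Since $\mathbb E\Delta=0$, part (a) follows.

(b) Let $\rho=\|B_0\|_F^2$.

*Case 1: $\rho\ge r/d$.* Take $C=B_0$ and $\Omega=\rho K/s$. Then $M$ is symmetric with trace $\rho$, so $\operatorname{tr}\Delta=\rho\xi$. The bracket in (8) has mean
$$-\frac{(r-1)\rho^2}{2s}+\frac{(r-1)\rho^2}{s}=\frac{(r-1)\rho^2}{2s}.$$
For small $\epsilon$ the right side of (8) is positive. Squaring and averaging gives $\mathbb Es_\epsilon^2\ge s^2+r\rho^2\epsilon^2-O(\epsilon^3)$. This suffices, because $r\rho^2\ge(r^2/d)\|C\|_F^2$.

*Case 2: $\rho<r/d$.* Some column $b$ of $B$, with index $i>r$, has $\|b\|^2>1/d$. Take $C=be_1^\top$. Then $CZ=b\zeta^\top$, where $\zeta^\top$ is the first row of $Z$ and $\mathbb E\zeta\zeta^\top=I_r$. Put $h=r\|b\|^2/s$, and consider the two matrices
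$$\begin{pmatrix}S+\epsilon B_0^\top b\,\zeta^\top\\ \epsilon\|b\|^2\zeta^\top\end{pmatrix},\qquad\begin{pmatrix}(I_r-\epsilon^2h^2\zeta\zeta^\top)^{1/2}\\ \epsilon h\zeta^\top\end{pmatrix}.$$
The first consists of rows $1,\dots,r,i$ of $B^\top(W+\epsilon CZ)$. The second has orthonormal columns. Their Frobenius inner product is therefore at most $s_\epsilon$, that is,
$$s_\epsilon\ge s+\epsilon\,\zeta^\top B_0^\top b+\epsilon^2\Big[h\|b\|^2\|\zeta\|^2-\tfrac12h^2\zeta^\top S\zeta\Big]-O(\epsilon^3).$$
The bracket has mean $r^2\|b\|^4/(2s)$. Hence
$$\mathbb Es_\epsilon^2\ge(\mathbb Es_\epsilon)^2\ge s^2+r^2\|b\|^4\epsilon^2-O(\epsilon^3),$$
and $\|b\|^4\ge\|C\|_F^2/d$. ∎

**Lemma 6 (Maximum Principle).** Let $\Psi\not\equiv-\infty$ be admissible, with $\Psi(cW)=\Psi(W)+\log c^2$ for all $c>0$. Then $\Phi(W)=\Psi(W)-\|W\|_F^2$ has a maximizer $W_*$, and $\|W_*\|_F=1$. Let $P$ be a projection of rank $r$ with $PW_*=W_*$. For every decomposition
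$$\Psi=p\log q_B+\psi,\qquad p>0,\quad B\in\mathcal A_D,\quad\psi\text{ admissible},$$
we have
$$\|PB\|_F^2\ge q_B(W_*)\ge pr/d .$$

*Proof.* The function $\Phi$ is upper semicontinuous and tends to $-\infty$ at infinity, so it has a finite maximum. Optimizing over the scale gives $\|W_*\|_F=1$. The first inequality follows from
$$\|B^\top W_*\|_*=\|(PB)^\top W_*\|_*\le\|PB\|_F\|W_*\|_F .$$

Let $q_*=q_B(W_*)$, which is positive, and suppose $q_*<pr/d$. Choose $\kappa>d/r$ and $0<\delta<p$ such that $q_1:=(p-\delta)/\kappa>q_*$. The function $\chi(q)=\kappa q-(p-\delta)\log q$ is strictly decreasing on $(0,q_1]$. Define
$$\widetilde\Phi(W)=\kappa q_B(W)+\delta\log q_B(W)+\psi(W)-\|W\|_F^2 .$$
Wherever $q_B>0$, we have $\widetilde\Phi=\Phi+\chi(q_B)$.

On the closed set $\{q_B\le q_1\}$, the function $\widetilde\Phi$ is upper semicontinuous and tends to $-\infty$ at infinity. It thus attains its maximum over this set at some $W_0$. The maximum is at least $\widetilde\Phi(W_*)$, so $q_B(W_0)>0$ and $\psi(W_0)$ is finite. If $q_B(W)=q_1$, then
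$$\widetilde\Phi(W)\le\Phi(W_*)+\chi(q_1)<\widetilde\Phi(W_*).$$
Hence $q_B(W_0)<q_1$, and $W_0$ is an unconstrained local maximum of $\widetilde\Phi$.

Take $C$ from Lemma 5(b) at $W_0$. By (7) and the admissibility of $\delta\log q_B+\psi$,
$$\mathbb E\,\widetilde\Phi(W_0+\epsilon CZ)-\widetilde\Phi(W_0)\ge r\Big(\frac{\kappa r}d-1\Big)\epsilon^2\|C\|_F^2-o(\epsilon^2).$$
The right side is positive for small $\epsilon\neq0$. Since $Z$ is bounded, this contradicts local maximality. ∎

*Proof of Theorem 4.* Apply Lemma 6 with $r=d$ and $\Psi=\sum_jp_j\log q_{B_j}$. For each $j$, the sum of the other terms is admissible by Lemma 5(a). ∎

For $B\in\mathcal A_D^{=}$, the matrix $BB^\top$, and hence $\|PB\|_F$, is determined by the range of $B$. Lemma 3 and Theorem 4 with equal weights therefore give
$$\Gamma_d^{=}(\alpha)\ge1/k\qquad(d\ge2). \tag{9}$$

### F. Step 2d

With arbitrary singular values, one range can carry infinitely many plausible matrices $BB^\top$. We cannot give each of them its own weight in Theorem 4. Instead, we use a potential built from $\nu$ alone. Under spherical symmetry, it contains the term $\alpha\log q_B$ for every plausible $B$.

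**Lemma 7.** Let $d\ge2$ and let $\mu$ be spherically symmetric. For every $\nu$, some projection $P$ of rank $2$ satisfies $\|PB\|_F^2\ge2\alpha/d$ for all $B\in F(\nu)$.

*Proof.* Take $r=2$. For a finite positive measure $\eta$ on $\mathcal S_D$, put
$$\psi_\eta(W)=\int\log\|W^\top y\|^2\,d\eta(y).$$
This function is admissible. Indeed, the integrand is at most $\log\|W\|_F^2$, which gives the growth bound and, by Fatou's lemma, upper semicontinuity. Also, $Z/\sqrt2$ is a uniform rotation of the plane, so $(W+\epsilon CZ)^\top y$ is uniform on a circle centered at $W^\top y$. Since $\log\|\cdot\|$ is subharmonic in the plane, $\mathbb E\psi_\eta(W+\epsilon CZ)\ge\psi_\eta(W)$.

The mean of $\psi_\nu$ over a standard Gaussian $W$ is finite, so $\psi_\nu\not\equiv-\infty$. Thus Lemma 6 applies to $\Psi=\psi_\nu$. Let $P$ be the resulting projection, which depends only on $\nu$.

Now fix $B\in F(\nu)$. To compute $\psi_{\gamma_B}$, we may take $x$ standard Gaussian. Let $\sigma_1,\sigma_2$ be the singular values of $B^\top W$. Then $\|W^\top Bx\|^2$ has the law of $\sigma_1^2X_1^2+\sigma_2^2X_2^2$, with $X_1,X_2$ independent standard normals. Pass to polar coordinates and use the classical integral
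$$\frac1{2\pi}\int_0^{2\pi}\log(\sigma_1^2\cos^2\phi+\sigma_2^2\sin^2\phi)\,d\phi=\log\frac{(\sigma_1+\sigma_2)^2}4 .$$
Since $\mathbb E\log\|Bx\|^2$ is finite, we obtain $\psi_{\gamma_B}=\log q_B+c_B$ for a finite constant $c_B$. Therefore
$$\psi_\nu=\alpha\log q_B+\big(\psi_{\nu-\alpha\gamma_B}+\alpha c_B\big).$$
The measure $\nu-\alpha\gamma_B$ is positive, so the term in parentheses is admissible. Lemma 6 gives $\|PB\|_F^2\ge2\alpha/d$. ∎

We now apply Lemma 7 repeatedly. Let $Q$ be the projection built so far, starting from $Q=0$, and write $Q^\perp=I-Q$. Let $\nu'$ be the image of $\nu$ under $y\mapsto Q^\perp y/\|Q^\perp y\|$, with zero vectors sent to a fixed direction. If $B\in F(\nu)$ and $Q^\perp B\ne0$, then $Q^\perp B/\|Q^\perp B\|_F\in F(\nu')$.

Take $P$ from Lemma 7 for $\nu'$, and let $Q_+$ project onto the sum of the ranges of $Q$ and $P$. For every $B\in F(\nu)$,
$$\|Q_+^\perp B\|_F^2\le\|P^\perp Q^\perp B\|_F^2\le(1-2\alpha/d)\|Q^\perp B\|_F^2 .$$
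After $\lfloor d/2\rfloor$ rounds the rank is at most $d$, and enlarging it to $d$ cannot reduce the expressed variance. Hence
$$\Gamma_d(\alpha)\ge1-(1-2\alpha/d)^{\lfloor d/2\rfloor}. \tag{10}$$

### G. Step 3a

**Lemma 8.** Fix $\mu$ and $B_1,\dots,B_J\in\mathcal A_D$. Suppose that one of the following holds:

(i) $J\le k$;

(ii) the laws of $B_1x,\dots,B_Jx$ are all bounded above by one measure of total mass less than $1/\alpha$.

Then no level above $v_0=\max_{\operatorname{rank}P=d}\min_j\|PB_j\|_F^2$ is attainable, even if the estimator knows $\mu$ and knows that $A$ is a multiple of some $B_j$.

*Proof.* Embed $\mathbb R^D$ in $\mathbb R^m$. Take any sequence $\sigma$ with $\sigma^2/\tau\to\infty$, and let hypothesis $j$ be $A=\sigma B_j$.

In case (i), the adversary adds $t$ independent samples from each of the other hypotheses, and $n-Jt$ zero vectors. The data then have the same law under all hypotheses.

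In case (ii), normalize the dominating measure to a probability measure $\beta$. Let $\tilde\beta$ be the law of $\sigma y+g$, where $y\sim\beta$ and $g\sim\mathcal N(0,I_m)$ are independent. There is $\alpha'\in(\alpha,1)$ such that, for every $j$,
$$\tilde\beta=\alpha'\operatorname{law}(\sigma B_jx+g)+(1-\alpha')\beta_j$$
for some probability measure $\beta_j$. The adversary draws $t'\sim\operatorname{Bin}(n,\alpha')$. If $t'\ge t$, it adds $t'-t$ fresh samples from the authentic law and $n-t'$ samples from $\beta_j$. Otherwise it adds zeros. Under every hypothesis, the data are within total variation distance $\Pr(t'<t)=o(1)$ of $n$ independent samples from $\tilde\beta$.

The compression to $\mathbb R^D$ of a rank-$d$ projection on $\mathbb R^m$ is a positive contraction of rank at most $d$. It is therefore dominated by a rank-$d$ projection on $\mathbb R^D$. So every possible output has $\mathrm{E.V.}\le v_0$ under at least one hypothesis. It follows that
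$$\sum_j{\Pr}_j(\mathrm{E.V.}\le v_0)\ge1-o(1),$$
and the terms cannot all tend to zero. ∎

The following consequence is proved in the Appendix.

**Lemma 9.** If $\alpha<\alpha_1<1$, then $v_d(\lambda)\le\Gamma_d(\alpha_1)$.

### H. Step 3b

*Proof of Theorem 1.* The lower bounds follow from Proposition 1, (5) and (9).

For the upper bound $1/k$, take $B_1,\dots,B_k\in\mathcal A^{=}_{kd}$ with mutually orthogonal ranges. Every rank-$d$ projection satisfies $\sum_j\|PB_j\|_F^2=\operatorname{tr}P/d=1$. Lemma 8(i) gives $v_d\le v_d^{=}\le1/k$.

For $d=1$, take the unit vectors
$$a_j=(\cos(j\pi/k),\ \sin(j\pi/k)),\qquad j=1,\dots,k.$$
For any unit $w\in\mathbb R^2$, the line $w^\perp$ is within angle $\pi/2k$ of one of the lines $\mathbb Ra_j$. Hence
$$\min_j|w^\top a_j|\le\sin(\pi/2k), \tag{11}$$
and Lemma 8(i) gives $v_1\le\sin^2(\pi/2k)$. ∎

*Proof of Theorem 2.* Inequality (2) follows from Proposition 1, (10) and Theorem 1(a). The function $\Gamma_d$ is nondecreasing, so it has at most countably many discontinuities. At each continuity point, Proposition 1 and Lemma 9 give $v_d(\lambda)=\Gamma_d(\alpha)$. ∎

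*Proof of Theorem 3.* Part (a) follows from Proposition 1 and (5).

Part (b) is trivial for $k=1$, so let $k\ge2$. Embed $a_1,\dots,a_k$ in $\mathbb R^{d+1}$, and put $V_i=a_i^\perp$. A rank-$d$ projection on $\mathbb R^{d+1}$ has the form $P=I-ww^\top$. Applying (11) to the planar component of $w$, we find $i$ with $|w^\top a_i|\le\sin(\pi/2k)$. Let $u$ be the normalized projection of $w$ on $V_i$. Then
$$\|Pu\|^2=(w^\top a_i)^2\le\sin^2(\pi/2k). \tag{12}$$

It remains to hide, inside each $V_i$, signals that are concentrated near any prescribed direction. Choose a finite $\varepsilon/4$-net of the unit sphere of each $V_i$, and let $J$ be the sum of their sizes. Since $k<1/\alpha$, there is $\delta\in(0,1)$ with $k+J\delta<1/\alpha$.

Let $X$ be a uniform point of the unit ball of $\mathbb R^d$ plus an independent shift. The shift is $0$ with probability $1-\delta$, and $\pm Re_1$ with probability $\delta/2$ each. The covariance of $X$ is
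$$\Sigma=\frac{I_d}{d+2}+\delta R^2e_1e_1^\top .$$
Let $\mu$ be the law of $\Sigma^{-1/2}X$. It has a density, compact support, mean zero and identity covariance.

For each $i$ and each point $u'$ of the net of $V_i$, choose a linear isometry $U:\mathbb R^d\to V_i$ with $Ue_1=u'$, and put $B=U\Sigma^{1/2}/\sqrt{\operatorname{tr}\Sigma}$. Then $Bx$ has the law of $UX/\sqrt{\operatorname{tr}\Sigma}$, whose unshifted part depends only on $i$. All $J$ laws are therefore bounded by a measure of mass at most $k+J\delta$, and Lemma 8(ii) applies.

As $R\to\infty$, each $BB^\top$ tends to its $u'u'^\top$. For large $R$, we thus have $\|PB\|_F^2\le\|Pu'\|^2+\varepsilon/2$ for all $P$ and all $J$ matrices. Choosing $u'$ within $\varepsilon/4$ of the vector $u$ in (12) gives $v_0\le\sin^2(\pi/2k)+\varepsilon$. ∎

## V. Numerical Illustrations

The table evaluates the formulas of Theorem 1. The last column is $v_d^{=}$ for every $d\ge2$. At the listed values of $\lambda$, Theorems 1(a) and 2 show that it also equals $v_2$, with arbitrary singular values.

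| $\lambda$ | Guarantee of [1] | Optimum, $d=1$ | Optimum, $d\ge2$, equal strengths |
|---|---|---|---|
| $(0,1/2)$ | less than $1$ | $1$ | $1$ |
| $1/2$ | $0$ | $1/2$ | $1/2$ |
| $2/3$ | $0$ | $1/4$ | $1/3$ |
| $3/4$ | $0$ | $0.146$ | $1/4$ |
| $0.9$ | $0$ | $0.0245$ | $1/10$ |
| $0.99$ | $0$ | $0.000247$ | $1/100$ |

## VI. Concluding Remarks

In the model of [1], 50% contamination ends exact recovery, but a positive expressed variance can be guaranteed at every contamination level below 100%. We determined the optimal guarantee for one component, for any number of equally strong components, and for all signals when $\lambda<2/3$.

Two questions remain open. First, for $d\ge2$, arbitrary singular values and $\lambda\ge2/3$, we do not know whether $v_d(\lambda)$ always equals $1/k$. Our bounds match for $d=2$ when $1/\alpha$ is an integer, and asymptotically as $\lambda\to1$ for even $d$. For odd $d$ they leave an asymptotic factor $1-1/d$. Second, the precision $N$ comes from a compactness argument. We give neither finite-sample rates nor a bound on the running time as a function of $d$, $\lambda$ and $\varepsilon$.

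## Appendix

### A. Proof of Lemma 2

All limits are in probability. Put $\bar A=A/\|A\|_F$. Take a polar decomposition
$$L^\top\bar A=U(\bar A^\top LL^\top\bar A)^{1/2},\qquad U^\top U=I_d,$$
and set $B=U(\bar A^\top\bar A)^{1/2}$. By Lemma 1, $\bar A^\top\bar A-\bar A^\top LL^\top\bar A\to0$. The square root is uniformly continuous on bounded sets of positive semidefinite matrices, so $B-L^\top\bar A\to0$.

Write $L^\top z_i/\|A\|_F=Bx_i+h_i$. By (3) and the law of large numbers,
$$\frac1t\sum_{i\le t}\|h_i\|^2\le2\|B-L^\top\bar A\|^2\,\frac1t\sum_{i\le t}\|x_i\|^2+\frac{18\tau Dn}{t\|A\|_F^2}\to0 .$$

Fix $\delta\in(0,1)$. Since $\|B\|\ge d^{-1/2}$, the set $\{x:\|Bx\|\le\delta\}$ lies in a slab of half-width $\delta\sqrt d$. By (4) and uniform convergence over slabs, all but a fraction $c(\delta)+o(1)$ of the authentic indices satisfy $\|Bx_i\|>\delta$ and $\|h_i\|\le\delta^2$, where $c(\delta)\to0$ as $\delta\to0$. For these indices, the directions of $L^\top z_i$ and $Bx_i$ differ by at most $2\delta$. Since $\delta$ is arbitrary, every continuous $f:\mathcal S_D\to[0,1]$ satisfies
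$$\frac1t\sum_{i\le t}\left[f\Big(\frac{L^\top z_i}{\|L^\top z_i\|}\Big)-f\Big(\frac{Bx_i}{\|Bx_i\|}\Big)\right]\to0 .$$

Because $B$ depends on the data, we need a uniform law of large numbers. For a bounded measurable family indexed by a compact set, and almost surely continuous at each fixed parameter, sample means converge uniformly to expectations [19, Lemma 2.4]. The family $x\mapsto f(B'x/\|B'x\|)$, with $B'\in\mathcal A_D$, has these properties. So the average of $f$ over the authentic directions is $\gamma_B(f)+o(1)$.

The outliers contribute nonnegative terms, and hence $\hat\nu(f_j)\ge\alpha\gamma_B(f_j)-o(1)$ for each $j\le N$. Since $b_j\ge\hat\nu(f_j)+1/N$, we conclude that $\Pr(B\in\hat F)\to1$. ∎

### B. Proof of Lemma 9

We may assume $\Gamma_d(\alpha_1)<1$. Fix $v$ with $\Gamma_d(\alpha_1)<v<1$. By (1), there are $D$ and $\nu$ such that the open sets $\{P:\|PB\|_F^2<v\}$, over all $B$ with $\alpha_1\gamma_B\le\nu$, cover the rank-$d$ projections. By compactness, finitely many matrices $B_1,\dots,B_J$ suffice. For these, $v_0<v$.

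Let $\mu$ be the law of $x=ce^{Y}u$, where $Y$ is uniform on $[0,T]$, $u$ is independent and uniform on $\mathcal S_d$, and $c$ makes the covariance $I_d$. This law satisfies all the assumptions of the model.

Describe $B_jx$ by its direction and by
$$s=\log(\|B_jx\|/c)=Y+\log\|B_ju\|\le T .$$
Given $u$, the direction is fixed and $s$ has density at most $1/T$. The part of the law of $B_jx$ with $s\ge0$ is therefore bounded by
$$\gamma_{B_j}\otimes\operatorname{Unif}[0,T]\ \le\ \alpha_1^{-1}\,\nu\otimes\operatorname{Unif}[0,T].$$
The part with $s<0$ has mass tending to zero as $T\to\infty$, since $B_ju\neq0$ almost surely. For large $T$, all $J$ laws are thus bounded by one measure of mass less than $1/\alpha$. Lemma 8(ii) gives $v_d(\lambda)\le v$, and we let $v$ decrease to $\Gamma_d(\alpha_1)$. ∎
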